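# A note on proving the correctness of the causal ordering algorithm with one sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the main theorem of Dash and Druzdzel [D. Dash, M.J. Druzdzel, A note on the correctness of the causal ordering algorithm, Artificial Intelligence 172 (2008) 1800–1808]. For a finite, well-defined, self-contained system of equations, the theorem says that every one-to-one assignment of variables to equations containing them gives a graph consistent with the partial causal graph of Simon's causal ordering algorithm (COA). We prove it by numbering the clusters in the order in which COA finds them and evaluating one sum in two ways. The proof uses no induction over the algorithm, no intermediate notion of consistency, and no theorem about matchings.

## 1. Introduction

The subject of this note is Simon's causal ordering algorithm (COA) [10], which sorts the variables and equations of a self-contained system into clusters and draws arcs from variables to the clusters that depend on them. Dash and Druzdzel [2] proved that, for a finite, well-defined system of this kind, the result is consistent with the graph of every causal model built on the same equations. We give a shorter proof, with the same hypotheses and the same conclusion.

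### 1.1. Preliminaries

A causal model pairs each variable with its own equation, in which that variable must occur. The remaining variables of the equation become its parents in a directed graph (DiG). COA pairs only sets of variables with sets of equations, and its output is drawn as a partial causal graph (PCG). To relate the two graphs, one has to show that no causal model pairs a variable with an equation from another cluster.

Our argument is as follows. Rank the variables and equations by the order in which COA finds their clusters. No variable outranks an equation that contains it. Yet the variables have the same total rank as the equations, so each variable must be paired with an equation of exactly its own rank.

### 1.2. Previous work

The proof in [2] introduces a second notion of consistency, between mappings rather than graphs (Definition 13 there). It establishes the first condition of that notion by induction on the levels of the recursion and deduces the second from the first. A separate lemma then converts them into the two conditions on graphs. Below, one sum and one chain of equivalences replace these four verifications.

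Nayak [7] showed that all pairings give the same ancestor relation; see also Gonçalves and Porto [4, Proposition 2]. Blom, van Diepen and Mooij [1, Theorem 6] proved that the output of COA can be recovered from any perfect matching by orienting the bipartite graph of variables and equations, taking strongly connected components, and merging them along the matching. This stronger result gives another route to the theorem, but it requires those constructions and lemmas identifying the components with minimal self-contained sets. Mooij [6] defines the clusters directly from a matching and credits their independence of that matching to Dulmage and Mendelsohn [3]. Our proof involves no paths, cycles or components.

Closest to our argument is a known fact about matrices: every transversal of a block triangular sparsity pattern lies in its diagonal blocks (see, e.g., [9]). This is the combinatorial core of the theorem, and we prove it rather than cite it. The usual arguments either remove the blocks one at a time, or apply the pigeonhole principle to each initial union of blocks and then take successive differences. Our sum performs all of those counts at once, so neither the nested sets nor their differences appear. The saving over this folklore argument is smaller than the saving over [1,2].

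The summation device is itself old. It is the familiar reason why a permutation $\sigma$ of $\{1,\dots,m\}$ with $\sigma(j)\ge j$ for all $j$ is the identity. It is also an instance of complementary slackness for the assignment problem [5], which Pryce [8] uses with integer offsets on equations and variables. Our contribution is only to take these numbers from the run of COA and obtain the theorem of [2] directly.

### 1.3. Notation

All sets are finite. Following [2], $\mathrm{Params}(e)$ is the set of variables occurring in the equation $e$, and $\mathrm{Params}(A)=\bigcup_{e\in A}\mathrm{Params}(e)$ for a set of equations $A$. The system under study is $E$, and $V=\mathrm{Params}(E)$. Given a partition of $V$, the cluster containing $v$ is $\mathrm{Clust}(v)$.

### 1.4. Causal modeling and COA: An example

Consider the system

$$e_1: f_1(a)=0,\qquad e_2: f_2(a,b,c)=0,\qquad e_3: f_3(b,c)=0,\qquad e_4: f_4(c,d)=0.$$

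COA first associates $\{a\}$ with $\{e_1\}$, then $\{b,c\}$ with $\{e_2,e_3\}$, and finally $\{d\}$ with $\{e_4\}$. The arcs of the PCG are $a\to\{b,c\}$ and $c\to\{d\}$.

The variables have ranks $1,2,2,3$, and so do the equations. Pairing $c$ with $e_4$ would take rank 2 to rank 3. Since both totals are 8, some other variable would have to move down in rank, and none can. Hence the only freedom is whether $b$ or $c$ receives $e_2$. The arc $a\to\{b,c\}$ appears in the DiG as $a\to b$ in the first case and as $a\to c$ in the second.

## 2. The causal ordering algorithm

We restate the definitions of [2] that the theorem needs. Three conventions used there are made explicit: minimal sets are nonempty, substitution removes only the substituted variables, and a variable occurs in the equation assigned to it.

**Definition 1 (self-contained structure).** A set of equations $A$ is *self-contained* if $|\mathrm{Params}(A)|=|A|$ and $|\mathrm{Params}(B)|\ge|B|$ for all $B\subseteq A$. It is a *minimal* self-contained set if, in addition, it is nonempty and has no nonempty self-contained proper subset.

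**Definition 2 (derived subset).** The *derived subset* of a self-contained structure is formed by deleting the equations of all its minimal self-contained subsets, and substituting the variables of those subsets out of the remaining equations. Put $E^{(0)}=E$, and let $E^{(k+1)}$ be the derived subset of $E^{(k)}$. The structure $E$ is *well-defined* if every $E^{(k)}$ is self-contained.

**Definition 3 (causal ordering algorithm).** Let $E$ be a well-defined self-contained structure. In round $k=0,1,\dots$, COA records the association $\langle\mathrm{Params}(A),\hat A\rangle$ for each minimal self-contained subset $A$ of $E^{(k)}$. Here $\hat A\subseteq E$ consists of the equations of $A$ in their original form. COA stops when no equations remain. We list the associations round by round, in any order within a round:

$$\mathrm{COA}(E)=\big(\langle V_1,E_1\rangle,\dots,\langle V_n,E_n\rangle\big).$$

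The $V_i$ partition $V$, the $E_i$ partition $E$, and $|V_i|=|E_i|$. In [2] these properties are part of the definition of the output, which is called a *partial causal mapping*, and the statement of the theorem presupposes them. For completeness we include the standard check, whose main point goes back to Simon [10].

**Remark.** Let $A\ne B$ be minimal self-contained sets of the same round, and abbreviate $\mathrm{Params}$ to $P$. Then

$$|P(A)\cap P(B)|=|A|+|B|-|P(A\cup B)|\le|A\cap B|\le|P(A\cap B)|\le|P(A)\cap P(B)|.$$

Equality holds throughout. Thus $A\cap B$ is self-contained, hence empty by minimality, and so $P(A)\cap P(B)$ is empty too. Sets from different rounds are disjoint because whatever is recorded is removed. Each round removes at least one equation, so the $E_i$ exhaust $E$. Finally, $|V_i|=|E_i|$ and $|V|=|E|$ by Definition 1, so the $V_i$ exhaust $V$.

**Definition 4 (partial causal graph).** The graph $\mathrm{PCG}(\mathrm{COA}(E))$ has the clusters $V_1,\dots,V_n$ as its vertices. It has an arc $u\to V_i$ for each variable $u\in\mathrm{Params}(E_i)\setminus V_i$.

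**Definition 5 (total causal mapping).** A *total causal mapping* over $E$ is a bijection $\phi:V\to E$ with $v\in\mathrm{Params}(\phi(v))$ for all $v$. Its graph $\mathrm{DiG}(\phi)$ has vertex set $V$ and an arc $u\to v$ for each $u\in\mathrm{Params}(\phi(v))\setminus\{v\}$.

## 3. Correctness of COA

Arcs of a PCG end at clusters, while arcs of a DiG end at variables. Dash and Druzdzel compare the two as follows [2, Definition 12].

**Definition 6 (DiG/PCG consistency).** A DiG is *consistent* with a PCG over the same variables if:

1. for every arc $u\to V_i$ of the PCG, the DiG has an arc $u\to v$ with $v\in V_i$; and
2. for every arc $u\to v$ of the DiG, either $\mathrm{Clust}(u)=\mathrm{Clust}(v)$ or the PCG has the arc $u\to\mathrm{Clust}(v)$.

**Theorem 1** (Dash and Druzdzel [2, Theorem 1]). *For every finite, well-defined, self-contained structure $E$ and every total causal mapping $\phi$ over $E$, the graph $\mathrm{DiG}(\phi)$ is consistent with $\mathrm{PCG}(\mathrm{COA}(E))$.*

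**Proof.** Give each member $x$ of $V_i$ or $E_i$ the rank $r(x)=i$. A variable occurring in an equation of $E_i$ either lies in $V_i$ or was substituted out in an earlier round, so its rank is at most $i$. In particular, $r(v)\le r(\phi(v))$ for every $v\in V$. Since $\phi$ is a bijection,

$$\sum_{v\in V}r(v)=\sum_{i}i\,|V_i|=\sum_{i}i\,|E_i|=\sum_{v\in V}r(\phi(v)),$$

so none of these inequalities is strict. Thus $\phi$ preserves rank, and $\phi(V_i)=E_i$ for every $i$. Consequently, for any variable $u\notin V_i$,

$$u\to V_i\iff u\in\mathrm{Params}(\phi(V_i))\iff u\to v\ \text{ for some } v\in V_i .$$

Read from left to right, this is condition 6.1. Read from right to left, it is condition 6.2. ∎

The corollary that accompanies the theorem in [2] follows from the same ranks. In its statement, an arc $u\to V_i$ is regarded as running from $\mathrm{Clust}(u)$ to $V_i$.

**Corollary 1** ([2, Corollary 1]). *Under the hypotheses of Theorem 1, these three statements are equivalent:*

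1. *Every cluster $V_i$ has one element, so that COA returns a total causal mapping.*
2. *The graphs $\mathrm{PCG}(\mathrm{COA}(E))$ and $\mathrm{DiG}(\phi)$ are isomorphic.*
3. *The graph $\mathrm{DiG}(\phi)$ has no directed cycle.*

**Proof.** Given (1), the last display shows that $v\mapsto\{v\}$ is an isomorphism. Given (2), there are $|V|$ clusters, which forces (1).

Every arc $u\to v$ satisfies $r(u)\le r(\phi(v))=r(v)$. Under (1), distinct variables have distinct ranks, so rank increases strictly along arcs and (3) follows.

Under (3), each $V_i$ contains a variable $v$ with no parent in $V_i$. In the round that records $\langle V_i,E_i\rangle$, the equation $\phi(v)\in E_i$ therefore has $v$ as its only remaining variable. That equation alone forms a self-contained set, so minimality gives $|V_i|=|E_i|=1$. ∎

## 4. Conclusions

The theorem of Dash and Druzdzel rests on two properties of the partitions that COA returns. Each cluster has as many equations as variables, and no equation contains a variable from a later cluster. The first property makes the two rank totals equal, and the second compares them term by term.

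The proof of Theorem 1 uses nothing else about COA. It therefore applies unchanged to any ordered partitions of the variables and equations of a finite system that have these two properties, even if the clusters are not minimal.
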